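# A short proof of the consistency and asymptotic normality of the kernel expectile regression estimator for independent functional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Mohammedi, Bouzebda and Laksaci on the asymptotic normality of the kernel expectile regression estimator, for i.i.d. observations with a functional predictor. The expectile score is itself convex or concave, so its chord slopes are monotone. Chebyshev's inequality at three points then suffices to linearize the estimator. The normal limit is obtained under regularity conditions on the model, the kernel and the small ball probabilities, a bounded conditional moment of order $2+\delta$, and undersmoothing. Under a bounded conditional exponential moment and the usual bandwidth condition, we also prove almost complete convergence with a rate. Three hypotheses of the original paper are taken in the form in which its proofs use them. Examples show that their literal printed forms are insufficient.

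*Keywords:* Expectiles, Functional data, Kernel estimator, Convexity, Almost complete convergence, Asymptotic normality.

*2010 MSC:* 62G08, 62G20, 62E20.

## 1. Introduction

Expectiles were introduced in [13] as an asymmetric version of the mean. At levels $p\ge 1/2$ they are coherent and elicitable, which explains their use as risk measures; see [2, 16]. For $0<p<1$, the conditional expectile of a response $Y$ given $X=x$ is

$$
\theta(p;x)=\arg\min_{t\in\mathbb R}\mathbb E[\rho_p(Y,t)\mid X=x],\qquad \rho_p(y,t)=\left|p-\mathbb 1_{\{y\le t\}}\right|(y-t)^2 .
$$

Mohammedi, Bouzebda and Laksaci [12] studied its kernel estimator when $X$ takes values in a semi-metric space, in the framework of [5]. For i.i.d. data, they established almost complete consistency (their Theorem 1) and asymptotic normality (their Theorem 2). An almost complete rate appears in their note [11], and a local linear variant is treated in [10].

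The difficulty in the normality theorem is that the estimator solves an equation whose score has a kink when $p\ne1/2$. Several ways around this are known. The proof in [12] inverts the monotone estimating equation, as in Huber [8], and finds the limit law of the empirical score at points moving with $n$. The method of Hjort and Pollard [6] expands the empirical loss to second order and then uses a convexity lemma and a lemma on nearness of minimizers. For unconditional expectiles, [7] applies the linearization theorems of [1], while [9] uses a functional delta method.

We use the convexity of the *score*, rather than that of the loss. The inversion and convex loss methods describe the random criterion near the true value up to an error smaller than its own fluctuations. We need only the order of those fluctuations, at three deterministic points. The linearization then takes a few lines, with no preliminary consistency theorem, no stochastic remainder estimate and no uniform convergence. What remains is the central limit theorem for one kernel average at one fixed point, which is needed even for $p=1/2$.

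The ingredients have precedents. Linearization by a chord slope is familiar in M-estimation [15, Chapter 7], and locating a root by a change of sign is as in [8]. Squeezing between difference quotients is the classical proof that derivatives of convex functions converge [14, Sections 24–25]. The convexity of the expectile equation is used for numerical computation in [3], and the kernel constants are computed as in [4]. Our contribution is to combine these into a short proof.

We prove both i.i.d. theorems of [12], with the three necessary corrections to their hypotheses explained in Section 2.3. The separate consistency result of [12] for mixing sequences is not considered.

Section 2 introduces the model and the hypotheses, and Section 3 states the results. Section 4 concludes. The proofs are in Section 5, and the Appendix shows why the corrections are needed.

## 2. Model and estimators

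### 2.1. The conditional expectile

Let $(X,Y)$ take values in $\mathcal F\times\mathbb R$, where $(\mathcal F,d)$ is a semi-metric space. Fix $x\in\mathcal F$, $p\in(0,1)$, and a version of the conditional laws of $Y$ given $X=u$, each with a finite mean. Put $y_\pm=\max(\pm y,0)$ and

$$
\zeta=\frac p{1-p},\qquad \psi(y)=\zeta y_+-y_- .
$$

The graph of the score $\psi$ consists of two half-lines issuing from the origin. Hence:

**(P1)** every chord of $\psi$ has slope between $c_0=\min(1,\zeta)$ and $\max(1,\zeta)$;

**(P2)** $\psi$ is convex if $p\ge1/2$ and concave if $p\le1/2$.

As in [12], write $G^1(t;u)=\mathbb E[(Y-t)_-\mid X=u]$ and $G^2(t;u)=\mathbb E[(Y-t)_+\mid X=u]$. Set

$$
L(t;u)=\mathbb E[\psi(Y-t)\mid X=u]=\zeta G^2(t;u)-G^1(t;u).
$$

By (P1), $L(\cdot;x)$ is a decreasing bijection of $\mathbb R$. Its zero is the conditional expectile $\theta=\theta(p;x)$.

### 2.2. Nonparametric estimation of the conditional expectile

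Let $(X_i,Y_i)_{i\ge1}$ be i.i.d. copies of $(X,Y)$. Given a kernel $K\ge0$ and a bandwidth $h=h_n\in(0,1]$, put $K_i=K(d(x,X_i)/h)$. The estimator $\widehat\theta=\widehat\theta_{n,h_n}(p;x)$ of [12] minimizes $\sum_{i\le n}K_i\rho_p(Y_i,t)$. Differentiation shows that it is the unique zero of the decreasing function

$$
\widehat L(t)=\frac1{n\,\mathbb EK_1}\sum_{i=1}^nK_i\,\psi(Y_i-t).
$$

If all the $K_i$ vanish, we give $\widehat\theta$ an arbitrary fixed value. In all cases $\widehat L$ is nonincreasing and $\widehat L(\widehat\theta)=0$.

### 2.3. Hypotheses and notation

The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. We write

$$
\phi_x(r)=\mathbb P(d(x,X)\le r),\qquad \phi=\phi_x(h),\qquad N=n\phi,\qquad \gamma(u)=\mathbb E[\psi^2(Y-\theta)\mid X=u].
$$

The first three hypotheses are common to both theorems.

**(H1)** $L(\cdot;x)$ is differentiable at $\theta$. There are $a,k>0$ such that $|L(t;u)-L(t;x)|\le Cd^k(x,u)$ whenever $|t-\theta|\le a$ and $d(x,u)\le1$.

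**(H2)** $\phi>0$, $h\to0$ and $N\to\infty$.

**(H3)** $K$ is measurable, vanishes outside $[0,1]$, and satisfies $c\le K\le C$ on $[0,1]$.

For almost complete convergence we add:

**(H4)** $N/\log n\to\infty$, and $\mathbb E[e^{b|Y-\theta|}\mid X]\le C$ a.s. for some $b>0$.

For asymptotic normality we add instead:

**(H5)** $\mathbb E[|Y-\theta|^{2+\delta}\mid X]\le C$ a.s. for some $\delta\in(0,1]$.

**(H6)** $\gamma(u)\to\gamma(x)\in(0,\infty)$ as $d(x,u)\to0$.

**(H7)** $K$ is continuous on $[0,1]$ and has a bounded derivative on $(0,1)$. For each $s\in[0,1]$, $\phi_x(sr)/\phi_x(r)\to\beta_x(s)$ as $r\downarrow0$.

**(H8)** $Nh^{2k}\to0$.

#### Some comments

In the notation of [12], (H1) follows from (A1) with $k=\min(k_1,k_2)$. Hypothesis (H2) follows from (A3)–(A4), (H3) is (A5), (H5) follows from (B2), and (H7) from (B3)–(B4). Here $K(1)$ means $K(1-)$, as formula (58) of [12] requires, and the value $K(0)$ plays no role under (A3). Also, (A1) forces $\gamma(x)>0$, since otherwise $G^1(t;x)=(t-\theta)_+$ would have no derivative at $\theta$.

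The remaining conditions follow from three hypotheses of [12], read as its proofs use them.

- **Both tails.** Hypothesis (A2) bounds all conditional moments of order $m\ge2$ of $(Y-t)_-$ by one constant. Lemma 3 of [12] needs the same for $(Y-t)_+$. The two-sided bound gives the exponential moment in (H4), by summing the exponential series.
- **Undersmoothing.** Hypothesis (B3) asks that $Nh^{2\eta}\to0$ for $\eta>\min(k_1,k_2)$. The proof of Lemma 7 of [12] bounds $h^{k_1}+h^{k_2}$ by $O(h^\eta)$, so it needs $\eta\le\min(k_1,k_2)$. This gives (H8).
- **One-sided second moments.** Hypothesis (B1) is a Hölder condition on $R(t;u)=\mathbb E[(Y-t)^2\mid X=u]$. The proof of Lemma 8 of [12] applies it separately to $R_\pm(t;u)=\mathbb E[(Y-t)_\pm^2\mid X=u]$. This gives (H6), because $\gamma(u)=\zeta^2R_+(\theta;u)+R_-(\theta;u)$.

In each case the literal reading makes the corresponding theorem false, as Section 6.2 shows.

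## 3. Main results

We write $U_n=O_{a.co.}(r_n)$ if $\sum_n\mathbb P(|U_n|>\tau r_n)<\infty$ for some $\tau>0$.

**Theorem 1.** *Under (H1)–(H4),*

$$
\widehat\theta-\theta=O_{a.co.}\left(h^k+\sqrt{\frac{\log n}{n\phi_x(h)}}\right).
$$

*In particular, $\sum_n\mathbb P(|\widehat\theta-\theta|>\epsilon)<\infty$ for every $\epsilon>0$.*

For the main theorem, put

$$
\Lambda=-L'(\theta;x),\qquad \alpha_j=K^j(1)-\int_0^1(K^j)'(s)\beta_x(s)\,ds\quad(j=1,2).
$$

By (P1), $\Lambda\ge c_0>0$. The positivity of $\alpha_j$ follows from (6) below.

**Theorem 2.** *Assume (H1)–(H3) and (H5).*

*(i) We have*

$$
\widehat L(\theta)=\big(\Lambda+o_{\mathbb P}(1)\big)\,(\widehat\theta-\theta). \tag{1}
$$

*(ii) If (H6)–(H8) also hold, then*

$$
\left(\frac{n\phi_x(h)}{\sigma_p^2(x)}\right)^{1/2}(\widehat\theta-\theta)\xrightarrow{\mathcal D}\mathcal N(0,1),\qquad\text{where}\quad \sigma_p^2(x)=\frac{\alpha_2\,\gamma(x)}{\alpha_1^2\,\Lambda^2}. \tag{2}
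$$

Both theorems are proved in Section 5.

**Remark 1.** Under (A1), $\Lambda=G^{1\prime}(\theta;x)-\zeta G^{2\prime}(\theta;x)$. Thus (2) is the conclusion of Theorem 2 of [12], with the same centring and variance. It needs neither (A2) nor (A4), and it uses (B2) for a single $\delta$.

**Remark 2.** Part (i) holds under the hypotheses of [12] as printed. Section 6.1 deduces from it a necessary and sufficient condition for (2). The argument therefore covers every case in which the printed hypotheses and the printed conclusion of the normality theorem both hold.

## 4. Conclusion and perspectives

The passage from the conditional mean to a conditional expectile costs only the monotonicity of a difference quotient. The sampling scheme and the kernel enter (1) solely through a pointwise bias bound and a pointwise variance bound. The same linearization is therefore available for dependent data, or for other nonnegative weights, whenever such bounds are known. Signed weights, such as local linear ones, can destroy the convexity and are not covered.

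## 5. Demonstration of asymptotic results

Let $B=\{d(x,X_1)\le h\}$. We use throughout the following consequences of (H3) and (P1):

$$
0\le K_1\le C\mathbb 1_B,\qquad \mathbb EK_1\ge c\phi,\qquad |\psi(y)|\le C|y|. \tag{3}
$$

**Lemma 1.** *Under (H1)–(H3) and (H5), there is a constant $C$ such that, for $|t-\theta|\le a$,*

$$
|\mathbb E\widehat L(t)-L(t;x)|\le Ch^k,\qquad \operatorname{Var}\widehat L(t)\le C/N .
$$

**Proof of Lemma 1.** The mean $\mathbb E\widehat L(t)=\mathbb E[K_1L(t;X_1)]/\mathbb EK_1$ is an average of values $L(t;u)$ with $d(x,u)\le h$, so (H1) gives the first bound. By independence, (3) and (H5),

$$
\operatorname{Var}\widehat L(t)\le\frac{\mathbb E[K_1^2\psi^2(Y_1-t)]}{n(\mathbb EK_1)^2}\le\frac{C\phi}{n\phi^2}=\frac CN. \qquad\square
$$

**Proof of Theorem 1.** We use Chernoff's method. Lemma 1 applies because (H4) implies (H5). Let $Ah^k\le\epsilon\le1$, where $A$ is a sufficiently large constant, and put $V_i=K_i\psi(Y_i-\theta-\epsilon)$. By (P1) and Lemma 1 at $t=\theta$,

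$$
\mathbb EV_1\le(Ch^k-c_0\epsilon)\,\mathbb EK_1\le-c_1\epsilon\phi .
$$

Since $|V_1|\le C\mathbb 1_B(1+|Y_1-\theta|)$, (H4) gives $\mathbb E[V_1^2e^{\lambda_0|V_1|}]\le C_1\phi$ for small $\lambda_0$. The positive constants $c_1,C_1,\lambda_0$ depend on neither $n$ nor $\epsilon$. Enlarging $C_1$, we may assume that $\lambda=c_1\epsilon/(2C_1)\le\lambda_0$ for all $\epsilon\le1$. The inequality $e^y\le1+y+y^2e^{|y|}$ yields

$$
\mathbb Ee^{\lambda V_1}\le1-c_1\lambda\epsilon\phi+C_1\lambda^2\phi\le e^{-c_2\epsilon^2\phi},\qquad c_2=c_1^2/(4C_1).
$$

If $\widehat\theta\ge\theta+\epsilon$, then $\widehat L(\theta+\epsilon)\ge0$, that is, $\sum_{i\le n}V_i\ge0$. By Markov's inequality, this has probability at most $(\mathbb Ee^{\lambda V_1})^n$. The event $\widehat\theta\le\theta-\epsilon$ is bounded identically, with $V_i=-K_i\psi(Y_i-\theta+\epsilon)$. Hence

$$
\mathbb P(|\widehat\theta-\theta|\ge\epsilon)\le2e^{-c_2N\epsilon^2}. \tag{4}
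$$

Take $\epsilon=\tau\big(h^k+\sqrt{(\log n)/N}\big)$ with $\tau\ge A$ and $c_2\tau^2\ge2$. Then $\epsilon\to0$, so (4) applies for large $n$ and gives the summable bound $2n^{-2}$. $\square$

**Proof of Theorem 2.** *(i)* Put $\epsilon=(h^k+N^{-1/2})^{1/2}$, which tends to $0$. By Lemma 1 and Chebyshev's inequality, $\widehat L(t)-L(t;x)=O_{\mathbb P}(\epsilon^2)$ at each of the three points $t=\theta-\epsilon,\ \theta,\ \theta+\epsilon$. Since $L(\theta;x)=0$ and $L'(\theta;x)=-\Lambda$,

$$
\widehat L(\theta+j\epsilon)/\epsilon\xrightarrow{\mathbb P}-j\Lambda,\qquad j=-1,0,1. \tag{5}
$$

By (P2), $\widehat L$ is convex or concave. Its difference quotient

$$
D(t)=\frac{\widehat L(\theta)-\widehat L(t)}{t-\theta},\qquad D(\theta):=D(\theta+),
$$

is therefore monotone on $\mathbb R$. By (5), with probability tending to one we have $\widehat L(\theta-\epsilon)>0>\widehat L(\theta+\epsilon)$. On this event $\widehat\theta$ lies between $\theta-\epsilon$ and $\theta+\epsilon$, so $D(\widehat\theta)$ lies between $D(\theta-\epsilon)$ and $D(\theta+\epsilon)$. Both bounds tend to $\Lambda$ in probability, again by (5). Finally, $\widehat L(\widehat\theta)=0$ gives $\widehat L(\theta)=D(\widehat\theta)(\widehat\theta-\theta)$, which proves (1).

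*(ii)* By (1) and Slutsky's lemma, it suffices to show that $\sqrt N\,\widehat L(\theta)\xrightarrow{\mathcal D}\mathcal N(0,v)$, where $v=\alpha_2\gamma(x)/\alpha_1^2$.

By (H7), for $j=1,2$,

$$
K_1^j=K^j(1)\mathbb 1_B-\int_0^1(K^j)'(s)\,\mathbb 1_{\{d(x,X_1)\le sh\}}\,ds .
$$

Taking expectations and using dominated convergence, we obtain

$$
\mathbb E[K_1^j]/\phi\longrightarrow\alpha_j, \tag{6}
$$

and this limit is positive by (H3).

Now $\sqrt N\,\widehat L(\theta)$ is the sum of $n$ independent copies of $\xi=\sqrt N K_1\psi(Y_1-\theta)/(n\mathbb EK_1)$, and $|\xi|\le CN^{-1/2}\mathbb 1_B|Y_1-\theta|$ by (3). We have

$$
\begin{aligned}
n\mathbb E\xi&=O(\sqrt N h^k)\to0 &&\text{by Lemma 1 and (H8)},\\
n\mathbb E\xi^2&=\phi\,\mathbb E[K_1^2\gamma(X_1)]/(\mathbb EK_1)^2\to v &&\text{by (6) and (H6)},\\
n\mathbb E|\xi|^{2+\delta}&\le CN^{-\delta/2}\to0 &&\text{by (H5) and (H2)}.
\end{aligned}
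$$

Since $|e^{iy}-1-iy+y^2/2|\le\min(y^2,|y|^3)\le|y|^{2+\delta}$, it follows that, for every real $s$,

$$
\big(\mathbb Ee^{is\xi}\big)^n=\left(1-\frac{s^2v+o(1)}{2n}\right)^n\longrightarrow e^{-s^2v/2}. \tag{7}
$$

Lévy's continuity theorem completes the proof. $\square$

## 6. Appendix

Nothing in this section is used in the proofs above. Its purpose is to justify the reading of the hypotheses adopted in Section 2.3.

### 6.1. The exact condition for (2)

Assume only (H1)–(H3), (H5), (H7) and $0<\gamma(x)<\infty$. Put $m_n=\sqrt N\,\mathbb E\widehat L(\theta)$ and $v_n=N\operatorname{Var}\widehat L(\theta)$. Then

$$
\text{(2) holds}\iff m_n\to0\ \text{ and }\ v_n\to v. \tag{8}
$$

Indeed, by (1), statement (2) is equivalent to $\sqrt N\,\widehat L(\theta)\xrightarrow{\mathcal D}\mathcal N(0,v)$. The sequence $v_n$ is bounded by Lemma 1. Every subsequence thus has a further subsequence along which $v_n\to v_*\in[0,\infty)$ and $m_n\to m_*\in[-\infty,\infty]$. Along it, the expansion (7) applied to $\xi-\mathbb E\xi$ gives $\sqrt N\,\widehat L(\theta)-m_n\xrightarrow{\mathcal D}\mathcal N(0,v_*)$. The required limit holds along this subsequence exactly when $(m_*,v_*)=(0,v)$. This proves (8).

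### 6.2. Three examples

Let $X$ be uniform on $\mathcal F=[0,1]$ with the usual distance. Take $x=0$ and $K(s)=1+s$ on $[0,1]$, so that $N=nh$. Let $T$ be a standard exponential variable independent of $X$.

In each example the conditional laws of $Y$ are continuous and unbounded above, and each conditional moment is bounded in $u$. Moreover $(Y-t)_-\le1$ for $t$ near $\theta$, so the printed (A2) holds.

**Example 1 (one tail is not enough for Theorem 1).** Take $p=1/2$, $Y=T^3/12$ and $h=(\log n)^2/n$ for $n\ge2$. Then $\theta=1/2$, $N=(\log n)^2$, and the printed (A1)–(A5) hold. With probability tending to one, between $1$ and $2N$ of the $X_i$ lie in $[0,h]$. In that case the weighted mean $\widehat\theta$ exceeds $1$ as soon as the first corresponding response exceeds $4N$. Hence, for large $n$,

$$
\mathbb P(\widehat\theta>1)\ge\tfrac12\exp\big(-(48\log^2n)^{1/3}\big)\ge\frac1{2n}.
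$$

These probabilities are not summable.

**Example 2 (the printed (B3) is not enough for (2)).** Take $p=1/2$, $Y=X+T/2$ and $h=n^{-1/3}$. Then $k_1=k_2=1$, and $Nh^{2\eta}\to0$ for every $\eta>1$. However, $L(\theta;u)=u$, so

$$
m_n=\sqrt N\,h\,\frac{\int_0^1s(1+s)\,ds}{\int_0^1(1+s)\,ds}=\frac59 .
$$

By (8), statement (2) fails.

**Example 3 (the printed (B1) is not enough for (2)).** Let $\mu$ be the law of $T/2$. Choose $p\ne1/2$ so close to $1/2$ that the expectile $\theta$ of $\mu$ lies in $(2/5,3/5)$.

Construct $\nu$ from $\mu$ by slightly dilating the part on $[0,1/4]$ and slightly contracting the part on $[1,\infty)$, each about its own barycentre. Keep the first part inside $[-1/4,1/3]$, and choose the factors so that the two changes of the second moment are $+\kappa$ and $-\kappa$, with $\kappa>0$. For $t\in[1/3,2/3]$, the laws $\mu$ and $\nu$ give the same $G^1$, $G^2$ and $R$. Their values of $\gamma$ differ by $(1-\zeta^2)\kappa\ne0$.

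Let the conditional law of $Y$ given $X=u$ be $(1-w(u))\mu+w(u)\nu$, where $w(0)=0$ and $w(u)=\sin^2(\log\log(e/u))$ for $u>0$. Take $h=n^{-1/2}$. All the printed hypotheses hold, and so does (H8) with $k=1$. Since $w(sh)-w(h)\to0$ for each $s\in(0,1]$, dominated convergence gives

$$
v_n=v+\frac{\alpha_2}{\alpha_1^2}(1-\zeta^2)\,\kappa\,w(h)+o(1).
$$

This sequence has no limit, so (2) fails by (8).
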